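# Monotone Inclusions with a priori Information Cannot Be Accelerated: Exact Complexity and Optimal Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the oracle complexity of monotone inclusions whose solution is also required to be fixed by finitely many nonexpansive operators. For a single nonexpansive operator with a fixed point at distance $R$, the optimal residual after $N$ evaluations is known to be $2R/(N+1)$. We prove that, for two or more operators, the optimal root mean square residual is exactly $R/\sqrt N$, for deterministic and randomized methods alike. When the a priori information is a convex set, the residual $\varepsilon$ and the distance $\eta$ to the set obey the asymptotically sharp law $\varepsilon(\varepsilon+2\eta)=R^2/N$. The obstruction persists under error bounds, and it already appears when a smooth convex function is minimized over the intersection of two polyhedra. Curvature weakens it, but even a ball costs a logarithmic factor. We also give a primal-dual algorithm with sparse random activations whose numbers of splitting steps and of activations are both optimal up to constants, independently of the number of operators.

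## 1 Introduction

This paper determines how fast one can solve a monotone inclusion while respecting a priori information on its solution. The information is a finite family of nonexpansive operators that fix the desired solution. Projections describe known convex sets, and resolvents describe further inclusions to be solved simultaneously.

Without such information, composite inclusions are solved by the primal-dual methods of Condat [7] and Vũ [17]. Briceño-Arias and López Rivera [6] add one a priori operator to each iteration. Briceño-Arias, Deride, and Vega [5] activate a randomly chosen operator, prove almost sure weak convergence, and raise the question of how the activations should be selected; see [16] for an application to inverse problems. Under independent and identically distributed activations, the estimates in [5] give residuals of order $N^{-1/2}$ after $N$ iterations.

There is good reason to expect a better rate, since each of the two ingredients can be accelerated separately. For one nonexpansive operator, Halpern's iteration [9] has residual $2R/(N+1)$ [12, 13], and this is optimal [15], even with higher-order information [10]. For convex feasibility problems, accelerated gradient methods [4] also give the order $1/N$. Anchored methods for several operators have been studied for a long time [2]. However, to our knowledge, the best lower bound for them is the one inherited from a single operator, which leaves the exponent between $1/2$ and $1$.

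We close this gap and obtain the following results.

- With at least two equally weighted operators, the optimal residual is exactly $R/\sqrt N$. For arbitrary weights we find the sharp leading constant (Theorem 3.2).
- One known hyperplane is enough to rule out acceleration, and we find the sharp trade-off between residual and infeasibility (Theorem 3.3).
- For tolerances $\varepsilon\le\eta$ on the inclusion and on the a priori operators, it is optimal to activate one random operator every $\Theta(\eta/\varepsilon)$ steps (Theorem 3.4).
- Under an error bound with constant $\kappa$, the complexity grows like $\kappa^2$, against $\kappa$ for one operator (Theorem 3.5).
- For feasible outputs, the optimal rate is $(\log N)/N$ on a ball and $N^{-p/(2p-2)}$ over $p$-uniformly convex sets with $p>2$ (Theorem 3.6).
- The lower bound holds within convex programming, so the order $N^{-1/2}$ of the method in [5] cannot be improved even there (Theorem 4.4).

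Our lower bounds use the resisting oracle of Nemirovski and Yudin [14], shift operators as in [10, 15], and thresholded and interlaced chains as in [18]. The new ingredient is to feed the last link of the chain into a direction that the a priori information pins down. Our upper bounds rest on the known potential for Halpern's iteration [8, 12, 13] and on the metric introduced in [5]. The feasibility trade-offs in [19] concern a different problem, in which the set is a true constraint and accuracy is measured by a gap function.

Section 2 contains the oracle model and three lemmas. The main results are proved in Section 3 and applied to primal-dual splitting in Section 4.

## 2 Notation and Preliminaries

Let $\mathcal H$ be a real separable Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$ and closed unit ball $\mathbb B$. All lower bounds assume that $\mathcal H$ is infinite-dimensional. The projector, distance function, and normal cone of a closed convex set $S$ are $P_S$, $d_S$, and $N_S$. We write $s_+=\max\{s,0\}$. Standard facts on monotone operators are taken from [3].

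A *method with $N$ queries* chooses points $X^1,\dots,X^N$, receives an oracle answer at each of them, and outputs $\hat x=X^{N+1}$. Each point is an arbitrary measurable function of a random seed and of the previous answers. Queries and output may carry auxiliary data, such as a step size or a dual vector. No span condition is imposed.

For $F\colon\mathcal H\to\mathcal H$, we denote by $\operatorname{Hal}_n(F,y^0)$ the point $y^n$ generated by
$$y^{k+1}=\tfrac1{k+2}\,y^0+\tfrac{k+1}{k+2}\,Fy^k .$$
It costs $n$ evaluations of $F$. The first lemma follows from the analysis in [8, 12, 13]. We include the proof because we need the intermediate estimate (2.2).

**Lemma 2.1.** *Let $F$ be nonexpansive and let $w\in\operatorname{Fix}F$ satisfy $\|y^0-w\|\le r$. Set $y=\operatorname{Hal}_n(F,y^0)$, $g=y-Fy$, and $\Delta=\|y-w\|^2-\|Fy-w\|^2$. Then*
$$\|y-w\|\le r,\qquad n\|g\|\le2\|y-y^0\|, \tag{2.1}$$
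$$0\le\Delta\le2r\|g\|-(n+1)\|g\|^2. \tag{2.2}$$
*In particular,*
$$\|g\|\le\frac{2r}{n+1},\qquad \Delta\le\frac{r^2}{n+1},\qquad\text{and, if } n\ge1,\quad \Delta+\|g\|^2\le\frac{r^2}{n}. \tag{2.3}$$

*Proof.* The first inequality in (2.1) follows by induction. Set $g^k=y^k-Fy^k$, $a^k=y^k-y^0$, and $d^k=y^{k+1}-y^k$. The recursion gives
$$(k+1)d^k=-a^{k+1}-(k+1)g^k,\qquad (k+2)d^k=-a^k-(k+1)g^k.$$
Nonexpansiveness gives $\|g^{k+1}-g^k\|^2\le2\langle g^{k+1}\mid d^k\rangle-2\langle g^k\mid d^k\rangle$. Insert the first identity in the first scalar product and the second identity in the second, and multiply by $(k+1)(k+2)$. This shows that
$$k(k+1)\|g^k\|^2+2(k+1)\langle g^k\mid a^k\rangle$$
is nonincreasing in $k$. It vanishes at $k=0$, so $n\|g\|^2\le2\langle g\mid y^0-y\rangle$. This proves (2.1), and also
$$\Delta=2\langle g\mid y-w\rangle-\|g\|^2\le2\langle g\mid y^0-w\rangle-(n+1)\|g\|^2 .$$
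Hence (2.2) holds. The first bound in (2.3) follows from $\Delta\ge0$, and the other two by maximizing over $\|g\|$. ∎

Fix a two-dimensional subspace $E\subset\mathcal H$ and a unit vector $e_0\in E$, both known to the method. Our hard instances depend on an unknown orthonormal system $e=(e_1,\dots,e_T)$ in $E^\perp$, where $T>N$. Subscripts on vectors denote coordinates: $x_t=\langle x\mid e_t\rangle$.

Fix $\zeta>0$. A family of oracles $(\mathcal O_e)$ is a *chain* if, for each $s\le N$, there is a measurable map $\mathcal O^s$, depending only on $e_1,\dots,e_s$, that agrees with $\mathcal O_e$ at every query $x$ with $|x_t|\le\zeta$ for all $t\ge s$.

**Lemma 2.2.** *For every chain, every method with $N$ queries, and every $\alpha\in\left]0,1\right[$, there exists $e$ such that, with probability at least $1-\alpha$, the output satisfies $|\hat x_t|\le\zeta$ for all $t\ge N+1$.*

*Proof.* Let $(f_j)$ be an orthonormal sequence in $E^\perp$. We build $e$ together with a fictitious run of the method. The point $X^1$ depends only on the seed.

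Suppose that $e_1,\dots,e_{t-1}$ and the random points $X^s$, $s\le\min\{t,N+1\}$, have been defined. For every value of the seed, $\langle X^s\mid f_j\rangle\to0$ as $j\to\infty$. Hence some unused $f_j$ satisfies
$$\mathbb P\big(\max\nolimits_s|\langle X^s\mid f_j\rangle|>\zeta\big)\le\alpha/T.$$
Take it as $e_t$. If $t\le N$, answer the query $X^t$ with $\mathcal O^t$, which defines $X^{t+1}$.

With probability at least $1-\alpha$, we have $|\langle X^s\mid e_t\rangle|\le\zeta$ whenever $s\le t$. On this event all fictitious answers agree with $\mathcal O_e$, so the fictitious run is the true one. ∎

We now define the basic hard operators. Let $R>0$, $T=N+1$, and $0<h<R/\sqrt T$. Choose $\zeta$ so small that
$$w=\sum_{t=1}^T\big(h+(T+1-t)\zeta\big)e_t$$
satisfies $\|w\|\le R$, and set $z(x)=h-(x_T-\zeta)_+$. For $c\in\mathbb R$, $\beta\ge0$, and $\sigma\in E$ with $c^2+\beta^2+\|\sigma\|^2\le1$, define
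$$U_{c,\beta,\sigma}\,x=cP_Ex+z(x)\sigma+\big(w_1+\beta z(x)\big)e_1+\sum_{t=1}^{T-1}(x_t-\zeta)_+\,e_{t+1}. \tag{2.4}$$

**Lemma 2.3.** *Each $U=U_{c,\beta,\sigma}$ is nonexpansive and fixes $w$. The oracle that evaluates any finite list of these operators is a chain. If $|x_T|\le\zeta$, then*
$$P_E(Ux-x)=h\sigma-(1-c)P_Ex,\qquad\|P_{E^\perp}(Ux-x)\|\ge(1+\beta)h/\sqrt T. \tag{2.5}$$

*Proof.* By the Cauchy–Schwarz inequality, the linear map $(\xi,z)\mapsto(c\xi+z\sigma,\beta z)$ on $E\times\mathbb R$ has norm at most one. Each of $x_1,\dots,x_T$ enters (2.4) through a single $1$-Lipschitz function, so $U$ is nonexpansive. Since $z(w)=0$ and $w_t-\zeta=w_{t+1}$, we have $Uw=w$.

If $|x_t|\le\zeta$ for $t\ge s$, then $z(x)=h$ and the sum in (2.4) stops at $t=s-1$. This proves the chain property and the identity in (2.5). Finally, if $|x_T|\le\zeta$,
$$\sum_{t=1}^T\langle Ux-x\mid e_t\rangle\ge w_1+\beta h-(T-1)\zeta-x_T\ge(1+\beta)h,$$
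and the Cauchy–Schwarz inequality completes the proof. ∎

## 3 Main Problem and Algorithms

Section 4 shows that the inclusion studied in [5] is an instance of the next problem. We take the origin as starting point.

**Problem 3.1.** Let $m\ge1$ and let $T_0,\dots,T_m\colon\mathcal H\to\mathcal H$ be nonexpansive. Suppose that $Z=\bigcap_i\operatorname{Fix}T_i$ contains a point $w$ with $\|w\|\le R$. Given positive weights $\pi_0,\dots,\pi_m$ with sum one, find a point with small residual
$$\rho(x)=\Big(\sum_{i=0}^m\pi_i\|x-T_ix\|^2\Big)^{1/2}.$$

Let $\mathfrak E_N(\pi)$ be the infimum, over methods with $N$ queries, of the supremum of $\mathbb E\rho(\hat x)$ over all instances. Here a query at $x$ returns *all* of $T_0x,\dots,T_mx$, which only strengthens the lower bounds. When discussing $\mathfrak E_N(\pi)$, we label the operators so that $\pi_0=\max_i\pi_i$ and set $\theta=1-\pi_0$.

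**Theorem 3.2.** *Let $N\ge1$.*

*(i) If $\theta\ge1/2$, in particular for equal weights, then*
$$\mathfrak E_N(\pi)=R/\sqrt N,$$
*and $\operatorname{Hal}_N(\sum_i\pi_iT_i,0)$ is an optimal method.*

*(ii) If $\theta<1/2$ and $\Gamma=(4\theta(1-\theta))^{1/4}$, then*
$$\max\Big\{\frac{\Gamma R}{\sqrt{N+1}},\frac R{N+1}\Big\}\le\mathfrak E_N(\pi)\le\frac{\Gamma R}{\sqrt{N+1}}+\frac{2R}{N+1}.$$

*Proof.* For a probability vector $q$, set $F=\sum_iq_iT_i$, $x=\operatorname{Hal}_N(F,0)$, and $r^i=T_ix-Fx$. Then $\sum_iq_ir^i=0$ and, in the notation of Lemma 2.1,
$$\sum_iq_i\|r^i\|^2=\sum_iq_i\|T_ix-w\|^2-\|Fx-w\|^2\le\Delta. \tag{3.1}$$

(i) For $q=\pi$, (3.1) and (2.3) give $\rho(x)^2=\sum_i\pi_i\|r^i\|^2+\|g\|^2\le R^2/N$.

Conversely, no weight exceeds the sum of the others, so the weights are the side lengths of a possibly degenerate closed polygon. Thus there are unit vectors $v^i\in E$ with $\sum_i\pi_iv^i=0$. Set $\beta=1/N$ and $T_i=U_{0,\beta,\sqrt{1-\beta^2}\,v^i}$. By Lemmas 2.2 and 2.3, for any method there is a system $e$ such that, with probability at least $1-\alpha$,
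$$\rho(\hat x)^2\ge(1-\beta^2)h^2+\|P_E\hat x\|^2+\frac{(1+\beta)^2h^2}{N+1}\ge\frac{N+1}{N}\,h^2 .$$
Now let $h\uparrow R/\sqrt{N+1}$ and $\alpha\downarrow0$.

(ii) Set $a=\sqrt{1-\theta}$ and $b=\sqrt\theta$, so that $a>b$ and $\Gamma^2=2ab$. Take
$$q_0=\frac a{a+b},\qquad q_i=\frac{\pi_i}{b(a+b)}\quad(i\ge1).$$
Set $X=\|r^0\|^2$ and $Y=\sum_{i\ge1}(\pi_i/\theta)\|r^i\|^2$. Since $ar^0=-b\sum_{i\ge1}(\pi_i/\theta)r^i$, convexity gives $a^2X\le b^2Y$. Therefore
$$\sum_i\pi_i\|r^i\|^2-2ab\sum_iq_i\|r^i\|^2=\frac{a-b}{a+b}\,(a^2X-b^2Y)\le0 .$$
By (3.1), $\rho(x)\le\Gamma\sqrt\Delta+\|g\|$, and (2.3) gives the upper bound.

For the lower bound, set $c=(a-b)/(a+b)$ and $\sigma=2\sqrt{ab}\,e_0/(a+b)$. Take $T_0=U_{c,0,\sigma}$ and $T_i=U_{-c,0,-\sigma}$ for $i\ge1$. On the event of Lemma 2.2, (2.5) gives
$$aP_E(T_0\hat x-\hat x)-bP_E(T_1\hat x-\hat x)=2\sqrt{ab}\,h\,e_0,$$
because $a(1-c)=b(1+c)$. The squared norms of the two terms on the left thus add up to at least $2abh^2$. Hence $\rho(\hat x)^2\ge\Gamma^2h^2+h^2/(N+1)$, and we conclude as in (i). ∎

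Next, suppose that the a priori information is a known closed convex set. Projections onto it are free, and only the evaluations of one operator $U$ are counted. For $\eta\ge0$, set
$$\varepsilon_N(\eta)=\sqrt{\eta^2+\frac{R^2}{N+1}}-\eta,$$
which is the positive root of $\varepsilon(\varepsilon+2\eta)=R^2/(N+1)$.

**Theorem 3.3.** *Let $N\ge1$ and $\eta\ge0$.*

*(i) Let $S$ be closed and convex, and let $U$ be nonexpansive with a fixed point in $S\cap R\mathbb B$. Set*
$$\lambda=\frac{\varepsilon_N(\eta)}{\varepsilon_N(\eta)+\eta},\qquad F=\big((1-\lambda)\operatorname{Id}+\lambda P_S\big)\circ U,\qquad\hat x=P_{S+\eta\mathbb B}\operatorname{Hal}_N(F,0).$$
*Then $d_S(\hat x)\le\eta$ and $\|\hat x-U\hat x\|\le\varepsilon_N(\eta)+6R/(N+1)$.*

*(ii) Let $S=\{x: x_0=0\}$. For every method and every $\alpha\in\left]0,1\right[$, there is a nonexpansive $U$ with a fixed point in $S\cap R\mathbb B$ such that, with probability at least $1-\alpha$,*
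$$\hat x_0>\eta\qquad\text{or}\qquad\|\hat x-U\hat x\|\ge(1-\alpha)\,\varepsilon_N(\eta).$$

*(iii) If the output must lie in the hyperplane of (ii), the optimal worst-case expected residual is exactly $R/\sqrt N$.*

*Proof.* (i) Let $w\in S\cap R\mathbb B$ be a fixed point, $x=\operatorname{Hal}_N(F,0)$, and $d=d_S(Ux)$. The projection inequality gives
$$\|Fx-w\|^2\le\|Ux-w\|^2-\lambda(2-\lambda)d^2 .$$
Hence $\lambda(2-\lambda)d^2\le\Delta\le R^2/(N+1)$, which by the choice of $\lambda$ means $d\le\varepsilon_N(\eta)+\eta$. It follows that
$$\|x-Ux\|\le\|g\|+\lambda d\le\|g\|+\varepsilon_N(\eta),\qquad d_S(x)\le\|g\|+(1-\lambda)d\le\|g\|+\eta .$$
The final projection moves $x$ by at most $\|g\|$, so it increases the residual by at most $2\|g\|$. Now apply (2.3).

(ii) Take $U=U_{c,0,\sigma}$ with $c=\eta/\sqrt{\eta^2+h^2}$ and $\sigma=he_0/\sqrt{\eta^2+h^2}$. On the event of Lemma 2.2, if $\hat x_0\le\eta$, then (2.5) gives
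$$\langle U\hat x-\hat x\mid e_0\rangle\ge\frac{h^2}{\sqrt{\eta^2+h^2}}-(1-c)\eta=\sqrt{\eta^2+h^2}-\eta .$$
It suffices to take $h$ close to $R/\sqrt{N+1}$.

(iii) For $\eta=0$, the point $x$ in (i) lies in $S$. By Pythagoras' theorem and (2.3), $\|x-Ux\|^2=\|g\|^2+d^2\le\|g\|^2+\Delta\le R^2/N$. For the lower bound, take $U_{0,\beta,\sqrt{1-\beta^2}\,e_0}$ with $\beta=1/N$. Since $\hat x_0=0$, (2.5) bounds the squared residual below by $(N+1)h^2/N$, and we conclude as in Theorem 3.2(i). ∎

The method of Theorem 3.2 evaluates every operator at every step. Up to a constant, random activations achieve the same accuracy with one evaluation per step.

**Theorem 3.4.** *In Problem 3.1, let $\nu_1,\dots,\nu_m$ be positive with sum one, and let $(\epsilon_k)_{k\in\mathbb N}$ be independent with $\mathbb P(\epsilon_k=i)=\nu_i$. Fix an integer $n\ge1$, set $x^0=0$, and iterate*
$$(\forall k\in\mathbb N)\quad\left\lfloor\begin{array}{l}y^k=\operatorname{Hal}_n(T_0,x^k)\\[1mm] x^{k+1}=\tfrac13\big(x^k+y^k+T_{\epsilon_k}y^k\big).\end{array}\right. \tag{3.2}$$
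*Let $\hat x$ be drawn uniformly from $y^0,\dots,y^{K-1}$.*

*(i) Almost surely, $(x^k)$ converges weakly to a point of $Z$. Moreover,*
$$\mathbb E\Big[\frac{n^2}4\|\hat x-T_0\hat x\|^2+\sum_{i=1}^m\nu_i\|\hat x-T_i\hat x\|^2\Big]\le\frac{9R^2}K. \tag{3.3}$$

*(ii) Let $N\ge2$, $\nu_i=\pi_i/\theta$, $n=\min\{\lceil\theta^{-1/2}\rceil,N-1\}$, and $K=\lfloor N/(n+1)\rfloor$. Then at most $N$ individual evaluations are used, and $\mathbb E\rho(\hat x)\le26\,\mathfrak E_N(\pi)$.*

*(iii) Let $0<\varepsilon\le\eta\le R$, $n=\lceil2\eta/\varepsilon\rceil$, and $K=\lceil18R^2/\eta^2\rceil$. With probability at least $1/2$,*
$$\|\hat x-T_0\hat x\|\le\varepsilon\qquad\text{and}\qquad\sum_{i=1}^m\nu_i\|\hat x-T_i\hat x\|^2\le\eta^2 .$$
*This takes $O(R^2/(\varepsilon\eta))$ evaluations of $T_0$ and $O(R^2/\eta^2)$ activations. Every method with the same guarantee needs, in the worst case, at least $R^2/(3\varepsilon\eta)-1$ evaluations of $T_0$ and at least $R^2/(3\eta^2)-1$ activations. Each lower bound holds even when the other operation is free.*

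*Proof.* (i) Let $w\in Z$. By (2.1), the points $x^k$, $y^k$, and $T_{\epsilon_k}y^k$ all lie within $\|x^k-w\|$ of $w$. The identity for the squared norm of an average gives
$$\|x^{k+1}-w\|^2\le\|x^k-w\|^2-\tfrac19\|x^k-y^k\|^2-\tfrac19\|y^k-T_{\epsilon_k}y^k\|^2 .$$
Since $\epsilon_k$ is independent of $y^k$,
$$\sum_{k\in\mathbb N}\mathbb E\Big[\|x^k-y^k\|^2+\sum_i\nu_i\|y^k-T_iy^k\|^2\Big]\le9R^2 .$$
By (2.1), $n\|y^k-T_0y^k\|\le2\|x^k-y^k\|$, and (3.3) follows.

Almost surely, $x^k-y^k\to0$ and $y^k-T_iy^k\to0$ for every $i$. By demiclosedness, every weak cluster point of the Fejér monotone sequence $(x^k)$ belongs to $Z$. Hence the sequence converges weakly to a point of $Z$.

(ii) We have $\theta\le4/n^2$, $K\ge N/(4n)$, and $1/n\le\max\{\sqrt\theta,2/N\}$. Thus (3.3) gives
$$\mathbb E\rho(\hat x)^2\le\frac{36R^2}{n^2K}\le144R^2\max\Big\{\frac{\sqrt\theta}N,\frac2{N^2}\Big\}.$$
In both cases of Theorem 3.2, $\mathfrak E_N(\pi)\ge R\max\{\theta^{1/4}/\sqrt{N+1},1/(N+1)\}$. The claim follows from $N+1\le3N/2$.

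(iii) The guarantee follows from (3.3) and Markov's inequality. For the lower bounds, take $U$ and $S$ from Theorem 3.3(ii) and let $\alpha\downarrow0$. With $T_0=U$ and $T_i=P_S$ for $i\ge1$, the number $N$ of evaluations of $T_0$ must satisfy $\varepsilon(\varepsilon+2\eta)\ge R^2/(N+1)$. With $T_0=P_S$ and $T_i=U$ for $i\ge1$, the number $N$ of activations must satisfy $\eta(\eta+2\varepsilon)\ge R^2/(N+1)$. ∎

For one operator satisfying $d_Z(x)\le\kappa\|x-T_0x\|$, Lemma 2.1 halves the distance to $Z$ in $O(\kappa)$ evaluations. This is the principle behind restarted methods [1, 15]. It has no analogue with a priori information.

**Theorem 3.5.** *Let $m=1$ and $\kappa>2$, and consider the instances of Problem 3.1 that satisfy*
$$(\forall x\in\mathcal H)\quad d_Z(x)\le\kappa\big(\|x-T_0x\|+\|x-T_1x\|\big). \tag{3.4}$$
*Then $N$ iterations of $(\operatorname{Id}+T_0+T_1)/3$ give $d_Z^2\le(1-1/(18\kappa^2))^NR^2$. Conversely, for every method and every $\alpha\in\left]0,1\right[$, there is such an instance, with $T_1$ the projector onto $\{x:x_0=0\}$, for which, with probability at least $1-\alpha$,*
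$$d_Z(\hat x)^2\ge\tfrac12\big(1-(\kappa-1)^{-2}\big)^NR^2 .$$

*Proof.* As in the preceding proof, one iteration decreases $d_Z^2$ by at least $(\|x-T_0x\|^2+\|x-T_1x\|^2)/9\ge d_Z(x)^2/(18\kappa^2)$.

For the converse, set $\lambda=\sqrt{1-(\kappa-1)^{-2}}$ and $\Phi(x)=((x_t-\zeta)_+)_{1\le t\le T}\in\mathbb R^T$. Define $w=\sum_{t=1}^Tw_te_t$ by $w_1=R\sqrt{1-\lambda^2}$ and $w_{t+1}=\lambda(w_t-\zeta)_+$, so that $\|w\|\le R$. Let
$$T_0x=\sqrt{1-\lambda^2}\,\|\Phi(x)-\Phi(w)\|\,e_0+w_1e_1+\lambda\sum_{t=1}^{T-1}(x_t-\zeta)_+\,e_{t+1}.$$
Then $\|T_0x-T_0y\|\le\|\Phi(x)-\Phi(y)\|\le\|x-y\|$ and $T_0w=T_1w=w$. Since $\Phi(w)$ does not depend on $e$, these operators form a chain. Furthermore,
$$\|T_0x-w\|\le\|\Phi(x)-\Phi(w)\|=(\kappa-1)\langle T_0x\mid e_0\rangle\le(\kappa-1)\big(\|x-T_0x\|+|x_0|\big).$$
Adding $\|x-T_0x\|$ bounds $\|x-w\|$ by the right-hand side of (3.4). Hence (3.4) holds and $Z=\{w\}$.

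On the event of Lemma 2.2, $\|\hat x-w\|^2\ge\sum_{t>N}(w_t-\zeta)_+^2$. As $\zeta\downarrow0$, this sum tends to $R^2(\lambda^{2N}-\lambda^{2T})$. It suffices to choose $T$ large and then $\zeta$ small. ∎

We finally examine the shape of the a priori set. For a bounded closed convex set $S$, let $\mathfrak F_N(S)$ be the optimal worst-case value of $\mathbb E\|\hat x-U\hat x\|$, where the output must lie in $S$ and $U$ ranges over the nonexpansive operators with a fixed point in $S$. We call $S$ *$p$-uniformly convex* if there is $c>0$ such that
$$(\forall y,w\in S)(\forall v\in N_S(y))\quad\langle v\mid y-w\rangle\ge c\,\|v\|\,\|y-w\|^p. \tag{3.5}$$
This inequality is also used in the analysis of conditional gradient methods [11].

The ball $\mathbb B$ satisfies (3.5) with $p=2$ and $c=1/2$. For $p>2$, so does $S_p=\{x:f(x)\le1\}$ with exponent $p$, where $f(x)=|x_0|^p+\|x-x_0e_0\|^p$. Indeed, $\nabla f$ is bounded on $S_p$, and uniform convexity of $\|\cdot\|^p$ gives $f(w)\ge f(y)+\langle\nabla f(y)\mid w-y\rangle+c_p\|w-y\|^p$ for some $c_p>0$.

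**Theorem 3.6.** *Let $S$ be bounded, closed, convex, and $p$-uniformly convex.*

*(i) If $p>2$, then $\mathfrak F_N(S)=O(N^{-p/(2p-2)})$. Moreover, $\mathfrak F_N(S_p)\ge(\sqrt2-1)(N+1)^{-p/(2p-2)}$.*

*(ii) If $p=2$, then $\mathfrak F_N(S)=O((\log N)/N)$. Moreover, $\mathfrak F_N(\mathbb B)\ge\log(N+1)/(8(N+1))$.*

*Proof. Upper bounds.* Fix $\varepsilon>0$ and $w\in S\cap\operatorname{Fix}U$. Set $F=P_S\circ U$, $r_j=2^{-j}\operatorname{diam}S$, and
$$n_j=\Big\lceil\frac{r_j}\varepsilon+\frac{r_j^2}{\varepsilon^2+2c\,\varepsilon\,r_{j+1}^p}\Big\rceil .$$
Stage $j$ starts from a point $x^j$ with $\|x^j-w\|\le r_j$; any $x^0\in S$ will do. With $n_j$ evaluations, compute
$$x=\operatorname{Hal}_{n_j-1}(F,x^j),\qquad y=Fx,\qquad v=Ux-y\in N_S(y).$$
By (3.5) and (2.3),
$$\|v\|^2+2c\|v\|\,\|y-w\|^p\le\|Ux-w\|^2-\|y-w\|^2\le r_j^2/n_j\le\varepsilon^2+2c\,\varepsilon\,r_{j+1}^p .$$
If $\|v\|\le\varepsilon$, output $y$, which satisfies $\|y-Uy\|\le\|v\|+\|x-y\|\le3\varepsilon$. Otherwise $\|y-w\|\le r_{j+1}$, and we set $x^{j+1}=y$.

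Since $\|v\|\le r_j$, the procedure stops at the latest when $r_j\le\varepsilon$. Stage $j$ costs
$$O\big(1+r_j/\varepsilon+\min\{r_j^2/\varepsilon^2,\ r_j^{2-p}/\varepsilon\}\big).$$
For $p>2$, the last term decays geometrically on both sides of $r_j=\varepsilon^{1/p}$, so the total cost is $O(\varepsilon^{-2+2/p})$. For $p=2$, it is $O(\varepsilon^{-1}\log(1/\varepsilon))$. Solving for $\varepsilon$ gives both upper bounds.

*Lower bound in (i).* Set $R=(N+1)^{-1/(2p-2)}$ and $\eta=R^p=R/\sqrt{N+1}$. Translate the instance of Theorem 3.3(ii) by $o=(1-\eta)^{1/p}e_0$. Its fixed point then lies in $S_p$, and every $x\in S_p$ satisfies $\langle x-o\mid e_0\rangle\le\eta$. Hence $\mathfrak F_N(S_p)\ge\varepsilon_N(\eta)=(\sqrt2-1)\eta$.

*Lower bound in (ii).* Set $\varepsilon=\log(N+1)/(8(N+1))$, $\lambda=1/(1+\varepsilon)$, and $T=2(N+1)$. Define $w=\sum_{t=1}^Tw_te_t$ by $w_{t+1}=\lambda(w_t-\zeta)_+$, where $w_1\in\left]0,1\right]$ is chosen by continuity so that $\|w\|=1$. Then $w_1^2\ge1-\lambda^2$ and $w_{t+1}=\lambda w_t+O(\zeta)$. Here and below, the implied constants depend only on $T$. As $\zeta\downarrow0$,
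$$\sum_{t\ge N+2}w_t^2\ \to\ \frac{\lambda^{2(N+1)}}{1+\lambda^{2(N+1)}}\ge\tfrac12(N+1)^{-1/4}>2\varepsilon .$$
Take $\zeta$ so small that this sum exceeds $2\varepsilon$, and define
$$Wx=\frac{w_1}\lambda e_1+\sum_{t=1}^{T-1}(x_t-\zeta)_+e_{t+1},\qquad Q=\{y\in(1+\varepsilon)\mathbb B:\langle y\mid w\rangle\le1\},\qquad U=P_Q\circ W .$$
Then $U$ is nonexpansive. Since $Ww=(1+\varepsilon)w$, we have $Uw=w$.

Suppose that $s\le N+1$ and $|x_t|\le\zeta$ for $t\ge s$. The point $y=P_{(1+\varepsilon)\mathbb B}Wx$ lies in the span of $e_1,\dots,e_s$, so
$$\langle y\mid w\rangle\le(1+\varepsilon)\sqrt{1-2\varepsilon}\le1 .$$
Hence $Ux=y$. Thus these operators form a chain and, on the event of Lemma 2.2, the same formula holds at the output $\hat x\in\mathbb B$.

If $\|W\hat x\|>1+\varepsilon$, the residual is at least $\varepsilon$. Otherwise $U\hat x=W\hat x$ and, since $|\hat x_T|\le\zeta$,
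$$\langle U\hat x-\hat x\mid w\rangle\ge\frac{w_1^2}\lambda-(1-\lambda)\langle\hat x\mid w\rangle-O(\zeta)\ge\frac{1-\lambda^2}\lambda-(1-\lambda)-O(\zeta)=\varepsilon-O(\zeta).$$
Let $\zeta\downarrow0$ and $\alpha\downarrow0$. ∎

**Remark 3.7.** We comment on the scope of these results.

(i) *Resolvents.* The map $U\mapsto(\operatorname{Id}+U)/2$ is a bijection from nonexpansive operators onto resolvents of maximally monotone operators, and it halves residuals. For common zeros of two or more maximally monotone operators with equal weights, the optimal resolvent residual is therefore exactly $R/(2\sqrt N)$.

(ii) *Projected residuals.* By Lemma 2.1, $\|x-P_SUx\|$ can be made $O(1/N)$. This is the residual of a modified inclusion, to which $N_S$ has been added. Theorem 3.3 shows that no method can transfer this rate to the original inclusion while remaining in $S$.

(iii) *Convex feasibility and Kaczmarz methods.* Suppose that every $T_i$ is a proximity operator. An accelerated gradient method [4], applied to the weighted sum of the Moreau envelopes, gives $\rho=O(R/N)$. Thus the obstruction is absent when there is no operator other than projections.

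## 4 Application to Primal-Dual Splitting

We now turn to the problem posed in [5].

**Problem 4.1.** Let $\mathcal G$ be a real Hilbert space and let $L\colon\mathcal H\to\mathcal G$ be linear and bounded. Let $A$ on $\mathcal H$ and $B,D$ on $\mathcal G$ be maximally monotone, with $D$ being $\delta$-strongly monotone. Let $C\colon\mathcal H\to\mathcal H$ be $\mu$-cocoercive and let $T_1,\dots,T_m$ be nonexpansive on $\mathcal H$. Set
$$M(x,u)=(Ax+Cx+L^*u)\times(B^{-1}u+D^{-1}u-Lx).$$
Find a zero $(x,u)$ of $M$ with $x\in\bigcap_{i=1}^m\operatorname{Fix}T_i$, assuming that one exists.

We measure accuracy by the Kuhn–Tucker residual $\operatorname{Res}(x,u)=\inf\{\|v\|:v\in M(x,u)\}$.

### 4.1 Formulation and Algorithms

Choose $\tau\in\left]0,2\mu\right[$ and $\gamma\in\left]0,2\delta\right[$ such that $\|L\|^2<ab$, where $a=\frac1\tau-\frac1{2\mu}$ and $b=\frac1\gamma-\frac1{2\delta}$. Following [5], equip $\mathcal H\times\mathcal G\times\mathcal H$ with the equivalent Hilbert norm
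$$\|(x,u,q)\|_V^2=\frac{\|x\|^2}\tau+\frac{\|u\|^2}\gamma+2\langle Lq\mid u\rangle+a\|q\|^2 .$$
Define $\boldsymbol T_i(x,u,q)=(T_ix,u,q)$ for $i\ge1$, and $\boldsymbol T_0(x,u,q)=(x^+,u^+,q^+)$, where
$$\left\lfloor\begin{array}{l}u^+=J_{\gamma B^{-1}}\big(u+\gamma(L(x+q)-D^{-1}u)\big)\\ x^+=J_{\tau A}\big(x-\tau(L^*u^++Cx)\big)\\ q^+=x^+-x.\end{array}\right. \tag{4.1}$$
The algorithm in [5] alternates $\boldsymbol T_0$ with a random choice among $\operatorname{Id},\boldsymbol T_1,\dots,\boldsymbol T_m$. The next lemma is the two-point version of the Fejér estimate proved there.

**Lemma 4.2.** *The operators $\boldsymbol T_0,\dots,\boldsymbol T_m$ are nonexpansive for $\|\cdot\|_V$. Their common fixed points are the triples $(x,u,0)$ such that $(x,u)$ solves Problem 4.1. There is a constant $c_0$, depending only on $\tau,\gamma,\mu,\delta,\|L\|$, such that, for every $\boldsymbol z=(x,u,q)$,*
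$$\operatorname{Res}(x^+,u^+)+\|x^+-x\|\le c_0\|\boldsymbol z-\boldsymbol T_0\boldsymbol z\|_V .$$

*Proof.* The variable $x$ appears in no cross term of $\|\cdot\|_V^2$, so $\boldsymbol T_i$ is nonexpansive for $i\ge1$.

Apply (4.1) to two points and mark the differences with tildes. Cocoercivity and Young's inequality bound the terms containing $C$ and $D^{-1}$ by $\|\tilde q^+\|^2/(4\mu)$ and $\|\tilde u^+-\tilde u\|^2/(4\delta)$, respectively. Monotonicity of $A$ and $B^{-1}$ then gives
$$0\le\frac{\|\tilde x\|^2-\|\tilde x^+\|^2}\tau-a\|\tilde q^+\|^2-2\langle L\tilde x^+\mid\tilde u^+\rangle,$$
$$0\le\frac{\|\tilde u\|^2-\|\tilde u^+\|^2}\gamma-b\|\tilde u^+-\tilde u\|^2+2\langle L(\tilde x+\tilde q)\mid\tilde u^+\rangle .$$
Adding these inequalities, we obtain
$$\|\tilde{\boldsymbol z}\|_V^2-\|\tilde{\boldsymbol z}^+\|_V^2\ge a\|\tilde q\|^2-2\langle L\tilde q\mid\tilde u^+-\tilde u\rangle+b\|\tilde u^+-\tilde u\|^2\ge0 .$$

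The description of the fixed points is immediate from (4.1). Finally, $M(x^+,u^+)$ contains
$$\Big(\frac{x-x^+}\tau+Cx^+-Cx,\ \ \frac{u-u^+}\gamma+L(q-q^+)+D^{-1}u^+-D^{-1}u\Big),$$
and the last claim follows because $C$ and $D^{-1}$ are Lipschitz continuous. ∎

**Corollary 4.3.** *Suppose that Problem 4.1 has a solution of norm at most $R$. Run $K$ iterations of (3.2) with the operators $\boldsymbol T_i$, and apply (4.1) once to the output to obtain $(x^+,u^+)$. Then*
$$\mathbb E\operatorname{Res}(x^+,u^+)^2\le\frac{c_1R^2}{n^2K},\qquad\mathbb E\sum_{i=1}^m\nu_i\|x^+-T_ix^+\|^2\le\frac{c_1R^2}K,$$
*where $c_1$ depends only on $\tau,\gamma,\mu,\delta,\|L\|$.*

*Proof.* Combine (3.3), Lemma 4.2, and $\|x^+-T_ix^+\|\le\|x-T_ix\|+2\|x^+-x\|$. ∎

Thus, after $N=nK$ splitting steps, the product of the two root mean square residuals is $O(R^2/N)$. The activation period $n$ decides how this product is divided between them.

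### 4.2 A lower bound for convex programs

One may still hope that subdifferentials allow a better rate. Consider the problem of minimizing a smooth convex function $H$ over $C_1\cap C_2$, with a priori set $S=\{x:x_0=0\}$. This is Problem 4.1 with
$$A=N_{C_1},\quad B=N_{C_2},\quad C=\nabla H,\quad D^{-1}=0,\quad L=\operatorname{Id},\quad T_1=P_S .$$
A query $(x,\lambda)$ with $\lambda>0$ returns $H(x)$, $\nabla H(x)$, $\operatorname{prox}_{\lambda H}x$, $P_{C_1}x$, and $P_{C_2}x$. By Moreau's identity, one step (4.1) takes at most three queries.

**Theorem 4.4.** *Let $R>0$, $\eta\ge0$, $\alpha\in\left]0,1\right[$, and $h=R/(6\sqrt{N+1})$. For every method with $N$ queries, there are polyhedra $C_1,C_2$ and a convex piecewise quadratic function $H$ with $2$-Lipschitz gradient such that Problem 4.1 has a solution of norm at most $R$ and, with probability at least $1-\alpha$, the output $(\hat x,\hat u)$ satisfies*
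$$d_S(\hat x)>\eta\qquad\text{or}\qquad\operatorname{Res}(\hat x,\hat u)\ge\frac{h^2}{\max\{h,\eta\}} .$$

*Proof.* On $\mathbb R^2$, define
$$Q=\{(s,t):t\le1,\ s+t\le1\},\qquad\varphi(s,t)=\tfrac12d_Q(s,t)^2+\tfrac12(t-2)^2 .$$
The function $\varphi$ is convex and piecewise quadratic, with $2$-Lipschitz gradient. For $s\le0$ we have $P_Q(s,t)=(s,\min\{t,1\})$, whereas $P_Q(5,0)=(3,-2)$. Hence
$$\nabla\varphi(s,t)=\big(0,\ (t-1)_++t-2\big)\quad\text{for }s\le0,\qquad\nabla\varphi(5,0)=(2,0). \tag{4.2}$$
Set $T=N+1$, $\ell=\max\{h,\eta\}$, and
$$H(x)=h^2\varphi\Big(\frac{x_T-\zeta}h,\frac{x_0}\ell\Big),\qquad w=\sum_{t=1}^T\big(5h+\zeta+2(T-t)\zeta\big)e_t .$$
Since $h\le\ell$, the gradient of $H$ is $2$-Lipschitz.

Consider $T$ linear constraints. The first is $x_1\ge w_1$, with outer normal $v^1=-e_1$. For $2\le t\le T$, constraint $t$ is $x_{t-1}-x_t\le2\zeta$, with outer normal $v^t=e_{t-1}-e_t$. Let $C_1$ be defined by the odd constraints and $C_2$ by the even ones.

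*A solution.* All constraints are active at $w\in S$, we have $\sum_tv^t=-e_T$, and $\nabla H(w)=2he_T$ by (4.2). Hence $w$ and $u=2h\sum_{t\text{ even}}v^t$ solve Problem 4.1. Moreover, $\|w\|^2+\|u\|^2\le29h^2T+O(\zeta)\le R^2$ for small $\zeta$.

*The chain property.* Suppose that $|x_t|\le\zeta$ for $t\ge s$. Then all constraints of index greater than $s$ hold at $x$. The normals defining each polyhedron are mutually orthogonal, so each projection only corrects the violated constraints. It therefore involves only $e_1,\dots,e_s$.

Since $x_T\le\zeta$, (4.2) shows that $H(x)$ and $\nabla H(x)$ depend only on $x_0$, and that $\nabla H$ is parallel to $e_0$ along the line $x+\mathbb Re_0$. The minimizer of $\lambda H+\frac12\|\cdot-x\|^2$ on this line is thus the global minimizer, and it does not depend on $e$. Hence the oracle is a chain.

*The residual.* On the event of Lemma 2.2, $\hat x_T\le\zeta$. If $d_S(\hat x)\le\eta$, then $\hat x_0/\ell\le1$, and (4.2) gives $\langle\nabla H(\hat x)\mid e_0\rangle\le-h^2/\ell$. We may assume that $\operatorname{Res}(\hat x,\hat u)$ is finite, so $\hat u$ is a normal vector to $C_2$ at some point. All normal vectors to $C_1$ and $C_2$ are orthogonal to $e_0$. Therefore every element of $N_{C_1}(\hat x)+\nabla H(\hat x)+\hat u$ has norm at least $h^2/\ell$. ∎

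Corollary 4.3 is therefore optimal up to constants within convex programming, for every activation period. Taking $\eta=h$ shows that no method makes both the Kuhn–Tucker residual and the distance to $S$ uniformly $o(N^{-1/2})$.

## 5 Conclusions

Requiring an approximate solution to respect a priori information changes the optimal rate for monotone inclusions from $1/N$ to $1/\sqrt N$. With equal tolerances, the randomly activated splitting of [5] already has the optimal order. With unequal tolerances $\varepsilon\le\eta$, it is optimal to run anchored blocks of $\Theta(\eta/\varepsilon)$ splitting steps, separated by single random activations.

These are worst-case, dimension-free statements, and they do not conflict with the gains observed in [5] on structured instances. For the criterion $\max_i\|x-T_ix\|\le\varepsilon$, our results place the number of individual evaluations between constant multiples of $R^2/\varepsilon^2$ and $mR^2/\varepsilon^2$. The exact dependence on $m$ for that criterion remains open.
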